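# Paraconvex distance functions and metric projections: a direct proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a nonempty closed subset of a suitably renormed superreflexive Banach space. Ngai and Penot showed that three properties are equivalent on an open set disjoint from $E$: the distance to $E$ is locally paraconvex; it has a locally Hölderian derivative; nearest points exist, are unique and are locally Hölderian. We give a short proof, valid for every norm whose moduli of convexity and smoothness are of power type. The main implication uses only a midpoint inequality and the convexity assumption on the norm. We also shorten the proof of their characterization of lower semicontinuous paraconvex functions by subdifferentials having the mean value property.

*Mathematics Subject Classification*: 41A65, 46B20, 49J52.

*Key words and phrases*: distance function, metric projection, paraconvex function, paramonotonicity, uniform convexity.

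## 1. Introduction

The regularity of the distance function to a closed set is closely tied to the behavior of the metric projection on that set. This link has been studied at a single point of a Banach space [3], [9], and near the set, both in Hilbert spaces [5], [14] and in uniformly convex spaces [2]. Ngai and Penot [12] brought into the subject the following local form of a notion due to Rolewicz [15].

**Definition 1.** Let $p\in\,]1,2]$. A function $f:X\to\mathbb R\cup\{+\infty\}$ on a normed space $X$ is *$p$-paraconvex around* $\bar x\in\operatorname{dom}f$ if there are $c,\delta>0$ such that
$$f(tx+(1-t)y)\le tf(x)+(1-t)f(y)+ct(1-t)\|x-y\|^p \tag{1}$$
whenever $x,y\in B(\bar x,\delta)$ and $t\in[0,1]$.

The theory in [12] culminates in Theorem 30 of that paper. For a suitably renormed superreflexive space, it characterizes the existence, uniqueness and local Hölder continuity of nearest points by the paraconvexity of the distance function. Its proof draws on four sources:

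- a subdifferential characterization of paraconvexity [12, Thm. 8];
- a theorem on marginal functions [12, Thm. 11], used to show that the negative of the distance is paraconvex;
- results of [11] on the existence and continuity of projections and the differentiability of the distance;
- the inequalities of Xu and Roach [17] for the duality mapping.

Our main purpose is to prove this theorem with none of these tools (Theorem 5). Given two almost nearest points $e,e'$ to $x$, we move $x$ in the two directions $\pm(e-e')$. Uniform convexity makes both moves bring $x$ closer to the set, up to a small error, while paraconvexity limits the total gain. Hence $e$ and $e'$ are close. This one estimate gives existence, uniqueness and Hölder continuity together. The two remaining implications take a few lines each. Apart from elementary analysis, the only result we quote is the renorming theorem for superreflexive spaces, which [12] also needs.

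The other basic characterization in [12], Theorem 8 there, involves the following notion.

**Definition 2.** A multimap $M:X\rightrightarrows X^*$ is *$p$-paramonotone around* $\bar x$ if there are $m,\delta>0$ such that
$$\langle x^*-y^*,x-y\rangle\ge -m\|x-y\|^p \tag{2}$$
whenever $x,y\in B(\bar x,\delta)$, $x^*\in M(x)$ and $y^*\in M(y)$.

Although we no longer need that characterization, we give a shorter proof of it in Section 5. There we streamline the original method rather than replace it. Section 4 explains why the norm in Theorem 5 cannot be arbitrary.

## 2. Preliminaries

Throughout, $X$ is a real Banach space and $B(x,\delta)$ is the open ball with center $x$ and radius $\delta$. The set $E\subset X$ is nonempty and closed, and $d(x):=\inf_{e\in E}\|x-e\|$. For $\varepsilon>0$, the set of *almost nearest points*
$$P_\varepsilon(x):=\{e\in E:\|x-e\|\le d(x)+\varepsilon\}$$
is nonempty and closed. The intersection of these sets over $\varepsilon>0$ is the set of nearest points to $x$. When there is exactly one nearest point, we denote it by $P(x)$.

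A map is *locally Hölderian* if each point has a neighborhood on which the map satisfies a Hölder condition with some exponent in $]0,1]$. Sums and compositions preserve this property.

The moduli of convexity and of smoothness of the norm are *of power type* when, respectively, the following conditions hold.

**(C)** There are $q\ge2$ and $\kappa>0$ such that $\|(u+v)/2\|\le1-\kappa\|u-v\|^q$ whenever $\|u\|,\|v\|\le1$.

**(S)** There are $s\in\,]1,2]$ and $k>0$ such that $\|u+h\|+\|u-h\|\le2+k\|h\|^s$ whenever $\|u\|=1$ and $h\in X$.

*Every superreflexive Banach space has an equivalent norm satisfying both* (C) *and* (S), *for some $q$ and $s$.* This is Pisier's theorem [13] combined with the averaging of norms; see [8, Sections IV.4 and IV.5].

For each unit vector $u$ choose $j(u)\in X^*$ with $\|j(u)\|=\langle j(u),u\rangle=1$, and put $j(x):=j(x/\|x\|)$ for $x\ne0$. Then
$$\langle j(x),y-x\rangle\le\|y\|-\|x\|\qquad(x\ne0,\ y\in X). \tag{3}$$
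The next fact is classical (see [8, Section IV.5]). We include its proof for completeness.

**Lemma 3.** *Under* (S), *the map $j$ is locally Hölderian on $X\setminus\{0\}$.*

*Proof.* Let $u\ne v$ be unit vectors and let $\|h\|=\|u-v\|$. Applying (S) at $u$ and then at $v$ gives
$$\langle j(u),u+h\rangle+\langle j(v),u-h\rangle\le2+k\|h\|^s,\qquad \langle j(v),2v-u\rangle+1\le2+k\|h\|^s.$$
Adding these, we get $\langle j(u)-j(v),h\rangle\le2k\|h\|^s$. Hence $\|j(u)-j(v)\|\le2k\|u-v\|^{s-1}$. Finally, $x\mapsto x/\|x\|$ is locally Lipschitzian on $X\setminus\{0\}$. ∎

## 3. Paraconvexity and projections

Obtaining nearest points by making $\operatorname{diam}P_\varepsilon(x)$ small goes back to Stechkin [16]. The closest predecessors of the next lemma are the arguments of Fitzpatrick [9] and of Borwein and Fitzpatrick [3], surveyed in [4]. They start from a Fréchet derivative or subgradient of $d$ at $x$ and show that it almost norms $x-e$ for every almost nearest point $e$. A related quantitative statement in Euclidean spaces, assuming that $d$ is close to an affine function, is [7, Thm. 3.1].

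For a paraconvex $d$, such a functional would first have to be produced. We bypass it by using second differences, in the spirit of Šmulian's differentiability criterion [8, Section I.1]. We have not found the resulting estimate in the literature.

**Lemma 4.** *Assume* (C). *Let $x\in X$, $p\in\,]1,2]$, $b\ge0$ and $\delta\in\,]0,1]$ be such that*
$$2d(x)\le d(x+h)+d(x-h)+b\|h\|^p\qquad\text{whenever }\|h\|\le\delta. \tag{4}$$
*Then, for $0<\varepsilon\le\delta^p$,*
$$\operatorname{diam}P_\varepsilon(x)\le K\,(d(x)+1)\,\varepsilon^\gamma,\qquad \gamma:=\frac{p-1}{p(q-1)},$$
*where $K$ depends only on $b$, $\kappa$ and $q$.*

*Proof.* Let $e,e'\in P_\varepsilon(x)$. Put $D:=\|e-e'\|$, $r:=d(x)+\varepsilon$ and $\tau:=\varepsilon^{1/p}\le\delta$. If $D\le2\tau$, then $D\le2\varepsilon^\gamma$, because $\gamma\le1/p$ and $\varepsilon\le1$.

Otherwise, put $t:=\tau/D<1/2$, $h:=t(e-e')$ and $z:=(e+e')/2$. Then $\|h\|=\tau$ and
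$$x+h-e=(1-2t)(x-e)+2t(x-z),$$
$$x-h-e'=(1-2t)(x-e')+2t(x-z).$$
The vectors $x-e$ and $x-e'$ have norm at most $r$, so (C) gives $\|x-z\|\le r-\kappa r(D/r)^q$. Therefore
$$d(x\pm h)\le r-2t\kappa r(D/r)^q=d(x)+\varepsilon-2\kappa\tau(D/r)^{q-1}.$$
Substituting in (4), we obtain $4\kappa\tau(D/r)^{q-1}\le(2+b)\varepsilon$, that is,
$$D\le\Big(\frac{2+b}{4\kappa}\Big)^{1/(q-1)}r\,\varepsilon^\gamma .$$
Since $r\le d(x)+1$, the lemma follows. ∎

The following statement is [12, Thm. 30], with the admissible norms made explicit. The argument for (a)⇒(b) is the classical one (compare [9]), and (b)⇒(c) is elementary calculus. What is new is the proof of (c)⇒(a), which closes the cycle directly.

**Theorem 5.** *Let $X$ be a superreflexive Banach space, endowed with any equivalent norm satisfying* (C) *and* (S). *Let $E\subset X$ be nonempty and closed, and let $U\subset X$ be open. The following assertions are equivalent:*

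(a) *every $w\in U$ has a unique nearest point $P(w)$ in $E$, and $P$ is locally Hölderian on $U\setminus E$;*

(b) *$d$ is Fréchet differentiable on $U\setminus E$, with a locally Hölderian derivative;*

(c) *for every $w\in U\setminus E$ there is $p\in\,]1,2]$ such that $d$ is $p$-paraconvex around $w$.*

*Moreover,* (a)⇒(b) *needs only* (S), (b)⇒(c) *holds for any norm, and* (c)⇒(a) *needs only* (C).

*Proof.* (a)⇒(b). For $x,y\in U\setminus E$, relation (3) and the definition of $d$ give
$$\begin{aligned}\langle j(x-P(y)),y-x\rangle&\le\|y-P(y)\|-\|x-P(y)\|\le d(y)-d(x)\\&\le\|y-P(x)\|-\|x-P(x)\|\le\langle j(y-P(x)),y-x\rangle .\end{aligned}$$
As $y\to x$, both functionals tend in norm to $j(x-P(x))$, by (a) and Lemma 3. Thus $d$ is Fréchet differentiable at $x$, with $d'(x)=j(x-P(x))$. This is a composition of locally Hölderian maps.

(b)⇒(c). Take a ball around $w$ in $U\setminus E$ on which $d'$ is Hölderian with constant $c$ and exponent $p-1\in\,]0,1]$. Let $x,y$ lie in this ball, let $t\in[0,1]$, and put $z:=tx+(1-t)y$. The mean value theorem on $[z,x]$ and on $[y,z]$ provides $u,v\in[x,y]$ such that
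$$td(x)+(1-t)d(y)-d(z)=t(1-t)\langle d'(u)-d'(v),x-y\rangle\ge-ct(1-t)\|x-y\|^p.$$

(c)⇒(a). A point of $E$ is its own unique nearest point, so let $w\in U\setminus E$. Choose $c>0$ and $\delta\in\,]0,1]$ such that $d$ satisfies (1) on $B(w,2\delta)$. Taking $t=1/2$ in (1), we see that (4) holds with $b=2c$ at every $x\in B(w,\delta)$.

By Lemma 4, the nested nonempty closed sets $P_\varepsilon(x)$ have diameters tending to $0$ as $\varepsilon\to0$. Since $X$ is complete, their intersection is a single point $P(x)$.

Now let $x\ne y$ lie in $B(w,\delta^p/4)$, and put $\varepsilon:=2\|x-y\|\le\delta^p$. Then
$$\|x-P(y)\|\le\|x-y\|+d(y)\le d(x)+\varepsilon,$$
so $P(x)$ and $P(y)$ both belong to $P_\varepsilon(x)$. Lemma 4 yields
$$\|P(x)-P(y)\|\le K\,(d(w)+2)\,(2\|x-y\|)^\gamma .\qquad∎$$

**Remark.** For $p\le s$, the exponent $\gamma$ is the one obtained by combining the estimates in the proof of [12, Thm. 30]. Here it is reached without (S). When (S) also holds, Lemma 4 gives more. Let $x\neq y$ be close to $w$, and put $h:=y-x$ and $e:=P(x)$. By (S) and (4),
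$$\begin{aligned}\|y-e\|+\|x-h-e\|&\le2d(x)+k\,d(x)^{1-s}\|h\|^s\\&\le d(y)+d(x-h)+2c\|h\|^p+k\,d(x)^{1-s}\|h\|^s .\end{aligned}$$
Now $d(x-h)\le\|x-h-e\|$, and $d$ is bounded away from $0$ near $w$. Hence $P(x)\in P_\varepsilon(y)$ with $\varepsilon=O(\|h\|^{\min(p,s)})$, and $P$ is Hölderian near $w$ with exponent $\gamma\min(p,s)$. For $p=q=s=2$ this exponent is $1$, in agreement with the Lipschitz estimates known in Hilbert spaces [5], [14].

## 4. A counter-example

In [12] the three assertions are stated relative to a choice of an equivalent norm. Theorem 5 proves their equivalence for any one norm satisfying (C) and (S). Some restriction of this kind is necessary: (c) may hold for one norm while (a) fails for every norm.

Let $X=\mathbb R^2$, $E:=\{(0,1),(0,-1)\}$ and $U:=\mathbb R^2\setminus([-1,1]\times\{0\})$. For the maximum norm,
$$d(\xi,\eta)=\max\big(|\xi|,\ \big||\eta|-1\big|\big).$$
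This function is convex on each of the half-planes $\eta>0$ and $\eta<0$. It equals $|\xi|$ near each point $(\xi_0,0)$ with $|\xi_0|>1$. So (c) holds.

Suppose that (a) held for some norm. Then $P$ would be a continuous map from the connected set $U\setminus E$ to the two-point set $E$, hence constant. This is impossible, since $P$ takes the value $e$ near each $e\in E$.

## 5. Paraconvexity and paramonotonicity

In this section $X$ is any Banach space and $f:X\to\mathbb R\cup\{+\infty\}$ is lower semicontinuous. We are given a multimap $\partial f:X\rightrightarrows X^*$ with empty values outside $\operatorname{dom}f$. As in [12], for $x\in\operatorname{dom}f$ put
$$f^\dagger(x,v):=\limsup_{t\to0_+,\ y\to x,\ f(y)\to f(x)}\frac{f(y+t(x+v-y))-f(y)}{t},$$
and let $\partial^\dagger f(x):=\{x^*\in X^*:x^*\le f^\dagger(x,\cdot)\}$.

A subdifferential is called *valuable* in [12, Def. 3] if it satisfies the conclusions of Zagrodny's mean value theorem [18]. We use only one part of that hypothesis: inequality (4) of [12], written for the segment from $a$ to $a+\theta(w-a)$ and evaluated at $w$.

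**(V)** Let $a\in\operatorname{dom}f$, $w\ne a$ and $\theta\in\,]0,1]$, and let $r\le f(a+\theta(w-a))$ be a real number. Then there are $\lambda\in\,]1-\theta,1]$, points $u_n\to w+\lambda(a-w)$ and $u_n^*\in\partial f(u_n)$ such that
$$\liminf_n\,\langle u_n^*,w-u_n\rangle\ge\frac{\lambda}{\theta}\,(r-f(a)).$$

The next result is [12, Thm. 8]. The use of mean value inequalities for such statements goes back to the convex case [1], [6], for which a different method is given in [10]. The first three implications are routine and are proved as in [12]. For the last one we keep the auxiliary points of [12]. Isolating inequality (5) below removes the doubly indexed sequences and the successive choices of indices.

**Theorem 6.** *Let $p\in\,]1,2]$ and $\bar x\in\operatorname{dom}f$, and suppose that $\partial f\subset\partial^\dagger f$. Then* (a)⇒(b)⇒(c)⇒(d) *below. If* (V) *holds, in particular if $\partial$ is valuable, the four assertions are equivalent.*

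(a) *$f$ is $p$-paraconvex around $\bar x$.*

(b) *There are $c\in\mathbb R$ and $\varrho>0$ such that $f^\dagger(x,v)\le f(x+v)-f(x)+c\|v\|^p$ for all $x\in B(\bar x,\varrho)\cap\operatorname{dom}f$ and $\|v\|<\varrho$.*

(c) *There are $c\in\mathbb R$ and $\varrho>0$ such that $\langle x^*,v\rangle\le f(x+v)-f(x)+c\|v\|^p$ for all $x\in B(\bar x,\varrho)$, $x^*\in\partial f(x)$ and $\|v\|<\varrho$.*

(d) *$\partial f$ is $p$-paramonotone around $\bar x$.*

*Proof.* (a)⇒(b). Take $\varrho:=\delta/2$. For $y\in\operatorname{dom}f$ near $x$ and $t\in\,]0,1[$, relation (1) bounds the quotient defining $f^\dagger(x,v)$ by $f(x+v)-f(y)+c\|x+v-y\|^p$. Pass to the limit.

(b)⇒(c) follows from $\partial f\subset\partial^\dagger f$.

(c)⇒(d). For $x,y\in B(\bar x,\varrho/2)$, add the inequality at $x$ with $v=y-x$ to the inequality at $y$ with $v=x-y$.

(d)⇒(a) under (V). Let (2) hold for $\partial f$ on $B:=B(\bar x,\delta)$. We first show that
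$$f(a+\theta(w-a))\le f(a)+\theta\big(\langle w^*,w-a\rangle+m\|w-a\|^p\big) \tag{5}$$
for all $a\in B\cap\operatorname{dom}f$, $w\in B$, $w^*\in\partial f(w)$ and $\theta\in\,]0,1]$. We may assume $w\ne a$. Apply (V) with any real $r\le f(a+\theta(w-a))$. Since $u_n\in B$ for large $n$, relation (2) gives
$$\frac\lambda\theta(r-f(a))\le\lim_n\big(\langle w^*,w-u_n\rangle+m\|w-u_n\|^p\big)\le\lambda\big(\langle w^*,w-a\rangle+m\|w-a\|^p\big).$$
Dividing by $\lambda/\theta>0$ and taking the supremum over $r$ proves (5).

Now let $x\ne y$ lie in $B\cap\operatorname{dom}f$, let $t\in\,]0,1[$, and put $z:=y+t(x-y)$. Let $r\le f(z)$ be real. Apply (V) with $y,x,t$ in place of $a,w,\theta$, and put $\theta:=(1-t)/\lambda\in\,]0,1[$. For large $n$, inequality (5) gives
$$f(x+\theta(u_n-x))\le f(x)-\theta\langle u_n^*,x-u_n\rangle+\theta m\|u_n-x\|^p .$$
Since $u_n-x\to\lambda(y-x)$, the points $x+\theta(u_n-x)$ tend to $z$. By lower semicontinuity and (V),
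$$r\le f(z)\le f(x)-\frac{1-t}{t}(r-f(y))+m(1-t)\|x-y\|^p .$$
Multiplying by $t$ and rearranging, we get $r\le tf(x)+(1-t)f(y)+mt(1-t)\|x-y\|^p$. As $r\le f(z)$ is arbitrary, (1) holds on $B$ with $c=m$. ∎
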